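\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[a4paper,margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{keyremark}[theorem]{Key Remark}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcsec}{arcsec}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\def\e{\mathrm{e}}
\def\iu{\mathbf{i}}
\def\eps{\varepsilon}
\def\bigO{\mathcal{O}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\B{\mathcal{B}}
\def\word{{\boldsymbol\omega}}

\title{Chaotic cuts and the exact convergence rate of Uhlig's method for the numerical radius}
\author{Claude}
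\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uhlig's method computes the numerical radius by repeatedly cutting the outermost corner from a polygon that encloses the field of values. Its known convergence rate applies once the supporting line at an outermost point has been found exactly. We show that the unmodified method almost never finds this line, and we determine how fast it converges instead. Near an outermost point with normalized radius of curvature $\mu\in(0,1)$, the cuts follow a chaotic continued fraction algorithm. For almost every orientation of the initial polygon, such a point costs $(C(\mu)+o(1))\log(1/\tau)$ cuts at tolerance $\tau$, where $C(\mu)$ is given explicitly by a dilogarithm. The convergence is R-linear but not Q-linear, and the cost has Gaussian fluctuations. The cases $\mu=0$ and $\mu=1$ are also settled, so the analysis covers every matrix whose field of values is not a disk centered at the origin.
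\end{abstract}

\noindent
\textbf{Notation:} $\|\cdot\|$ is the spectral norm, $\lambda_{\max}(\cdot)$ is the largest eigenvalue of a Hermitian matrix, $\iu=\sqrt{-1}$, $t_+=\max\{t,0\}$, and $\Li_2(z)=-\int_0^z t^{-1}\log(1-t)\,dt$. We write $f\sim g$ if $f/g\to1$. ``Almost every'' refers to Lebesgue measure.

\section{Introduction}
Consider a matrix $A\in\mathbb{C}^{n\times n}$ with \emph{field of values} and \emph{numerical radius}
\[
W(A)\coloneqq\{v^*Av:\|v\|=1\},\qquad r(A)\coloneqq\max\{|z|:z\in W(A)\}.
\]
Since $\|A^k\|\le 2r(A)^k$ for all $k$, this one number bounds every trajectory of the system $v_{k+1}=Av_k$, including its transient phase.

In 1978, Johnson showed how to enclose $W(A)$ in a polygon at the price of one Hermitian eigenvalue computation per side \cite{Joh78}. Mengi and Overton gave a level-set method for $r(A)$ in 2005 \cite{MenO05}, which requires eigenvalue problems of order $2n$. In 2009, Uhlig returned to polygons with a greedy rule: always cut the corner farthest from the origin \cite{Uhl09}. For an experimental comparison of methods, see \cite{MitO23}.

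The convergence rate of Uhlig's cuts was analyzed by Mitchell \cite{Mit23}. He determined the cost for \emph{disk matrices}, those for which $W(A)$ is a disk centered at the origin. For other matrices, he identified the decisive parameter, namely the radius of curvature of $\partial W(A)$ at an outermost point divided by $r(A)$. Denoting it by $\mu$, he obtained the Q-linear rate $\mu^2/4$. As he points out, this result has two restrictions. It assumes that the supporting line at the outermost point is already a side of the polygon, which he arranges by adding local optimization to the method. It also follows only the corners on that line, and omits the other corners that must be cut. Kangal and Mengi analyzed a related support-based method at nonsmooth optimizers, but left the smooth case open \cite{KanM18}.

Here we ask for the rate of Uhlig's method itself, with no outermost point supplied and every cut counted. For almost every complex matrix of order $n\ge2$, the answer is that the error after $j$ cuts is $\exp(-j/C(\mu)+o(j))$, where
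\begin{equation}\label{eq:C}
C(\mu)\coloneqq\frac{\artanh\sqrt{1-\mu}}{-\Li_2(1-2/\mu)-\pi^2/12}.
\end{equation}
The cuts are governed by an expanding map of an interval, and the configuration studied in \cite{Mit23} is a repelling fixed point of this map. The constant \eqref{eq:C} is an average over a typical orbit, like L\'evy's constant for continued fractions. While $\mu^2/4$ never exceeds $\frac14$, the rate $\e^{-1/C(\mu)}$ tends to one as $\mu\to1$.

The idea of rescaling an optimization method into a dynamical system and computing an ergodic rate is developed by Pronzato, Wynn, and Zhigljavsky \cite{ProWZ00}. Our map, after folding by its symmetry and a M\"obius change of variable, is the member with parameter $2-2/\mu$ of a family of Farey-type maps whose invariant densities are known \cite{GiaI05,DegIK07}. Two further ingredients are needed. One is an identity that counts the cuts which the map does not see. The other is a bi-Lipschitz correspondence between runs of the method on a given matrix and orbits of the map.

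Section~\ref{sec:prelim} describes the method as a subdivision of intervals of angles, and Section~\ref{sec:model} solves a local model of this subdivision. In Section~\ref{sec:analysis} we prove the rate (Theorem~\ref{thm:main}) and a central limit theorem (Theorem~\ref{thm:clt}), and then treat the remaining cases. Section~\ref{sec:optimal} compares the cost with the least possible. Numerical values and open cases are in Sections~\ref{sec:numbers} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
Let $H(\theta)\coloneqq\frac12(\e^{\iu\theta}A+\e^{-\iu\theta}A^*)$ and
\[
h(\theta)\coloneqq\lambda_{\max}(H(\theta))=\max_{z\in W(A)}\Re(\e^{\iu\theta}z),
\]
so that $r(A)=\max h$. \emph{Sampling} an angle $\theta$ yields the supporting line $L_\theta=\{z:\Re(\e^{\iu\theta}z)=h(\theta)\}$ and a point $z_\theta\in L_\theta\cap W(A)$. After $j$ samples, the lines bound a polygon whose corners are the intersections of consecutive lines. Let $u_j$ be the largest modulus of a corner and $l_j$ the largest modulus of a computed point $z_\theta$. Then $l_j\le r(A)\le u_j$, and the error estimate $\eps_j\coloneqq(u_j-l_j)/l_j$ is nonincreasing.

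Uhlig's method with \emph{starting angle} $\alpha$ first samples $\alpha+k\pi/2$ for $k=0,1,2,3$. At each later step, it takes a corner $c$ of modulus $u_j$ and samples $-\Arg c$. The usual choice is $\alpha=0$, and changing $\alpha$ amounts to replacing $A$ by $\e^{\iu\alpha}A$. We assume exact arithmetic, and the cost at tolerance $\tau$ is
\[
N(\tau)\coloneqq\min\{j:\eps_j\le\tau\}.
\]
The method is invariant under scaling and disk matrices are covered by \cite[Theorem~4.1]{Mit23}, so we make the following standing assumption.

\begin{assumption}
$r(A)=1$ and $A$ is not a disk matrix.
\end{assumption}

A \emph{maximizer} is an angle $\theta_\star$ with $h(\theta_\star)=1$. It corresponds to the outermost point $\e^{-\iu\theta_\star}$ of $W(A)$. When discussing a single maximizer, we measure angles from it, so that $\theta_\star=0$. The next lemma collects known facts (see \cite{Mit23,MitO22}) in the form that we need.

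\begin{lemma}\label{lem:h}
Modulo $2\pi$, there are finitely many maximizers and finitely many points where $h$ is not analytic. Near a maximizer, $h$ is twice differentiable with Lipschitz second derivative, and the normalized radius of curvature $\mu\coloneqq1+h''(0)$ lies in $[0,1]$. Moreover, near $0$:
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item if $\mu=0$, then $h(\theta)=\cos\theta$;
\item if $\mu=1$, then $1-h(\theta)\sim\kappa\theta^{2p}$ and $h'(\theta)=\bigO(|\theta|^{2p-1})$ for some $\kappa>0$ and integer $p\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The eigenvalues of $H(\theta)$ can be arranged into $n$ functions analytic on $\mathbb{R}$ \cite[Theorem~II.6.1]{Kat82}. None is identically one, which gives the first statement. Each one that equals one at $0$ has the form $1-\kappa\theta^{2p}(1+\bigO(|\theta|))$ with $\kappa>0$ and $p\ge1$. On either side of $0$, $h$ agrees with one that has the largest $p$ and, subject to this, the smallest $\kappa$. This gives the smoothness and (ii), and $\cos\theta\le h(\theta)\le1$ gives $\mu\in[0,1]$.

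For (i), write $H(\theta)=H_0\cos\theta+H_1\sin\theta$ and take a unit vector $v\in\ker(I-H_0)$. Then $v^*H_1v=0$, as $v^*H(\theta)v\le1$ for all $\theta$. Since $\|I-H_0\|\le2$, the Rayleigh quotient of $H(\theta)$ at $v+\frac12\theta H_1v$ is at least $\cos\theta+\frac12\theta^2\|H_1v\|^2+\bigO(|\theta|^3)$. Thus $\mu=0$ forces $H_1v=0$. Hence $H(\theta)$ acts as $\cos\theta$ on $\ker(I-H_0)$, and its other eigenvalues are less than one at $\theta=0$.
\end{proof}

\begin{definition}
A \emph{gap} is an interval $[a,b]$ with $0<b-a\le\pi/2$. Its center is $\sigma\coloneqq\frac12(a+b)$ and its half-width is $\eta\coloneqq\frac12(b-a)$. We write its corner $L_a\cap L_b$ as $c=u\e^{-\iu m}$ with $u=|c|$, so that
\[
s(\theta)\coloneqq\Re(\e^{\iu\theta}c)=u\cos(\theta-m)
\]
is the sinusoid that interpolates $h$ at $a$ and $b$. The gap is \emph{live} if $u>1$.
\end{definition}

\begin{lemma}\label{lem:gap}
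For every gap, $s\ge h$ on $[a,b]$. For a live gap:
\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $m$ can be taken in $(a,b)$, and then $\min\{m-a,b-m\}\ge\arcsec u$;
\item both \emph{children}, $[a,m]$ and $[m,b]$, have a smaller value of $u$;
\item if $h$ is analytic at $a$ and $b$, then $\partial_am>0$ and $\partial_bm>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\in W(A)$, the sinusoid $s(\theta)-\Re(\e^{\iu\theta}z)$ is nonnegative at $a$ and $b$, and hence on $[a,b]$. For $z=z_a$ it equals $|c-z_a|\sin(\theta-a)$, and for $z=z_b$ it equals $|c-z_b|\sin(b-\theta)$. Therefore $s\le h\le1$ on $[a-\pi,a]\cup[b,b+\pi]$, which covers all angles outside $(a,b)$. As $s(m)=u>1$ and $s(a),s(b)\le1$, we obtain (i). The sinusoid of a child is strictly below $s$ in the interior of that child, where it attains its maximum if the child is live. This gives (ii).

For (iii), $\Re(\e^{\iu\theta}z_a)$ touches $h$ from below at $a$, so $s'(a)-h'(a)=|c-z_a|$. Differentiating the interpolation conditions gives $\partial_as(\theta)=-|c-z_a|\sin(b-\theta)/\sin(b-a)$. Differentiating $s'(m)=0$ then gives
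\[
\partial_am=\frac{|c-z_a|\cos(b-m)}{u\sin(b-a)}>0,
\]
since $|c|>1\ge|z_a|$. The argument for $\partial_bm$ is symmetric.
\end{proof}

Starting from the four initial gaps, subdivide every live gap into its children, indefinitely. Let $\mathcal{T}$ be the forest of all live gaps that arise, and let $N^*(\tau)$ be the number of them with $u>1+\tau$. By Lemma~\ref{lem:gap}(i), the angles $m$ of these gaps are at least $\arcsec(1+\tau)$ apart, so $N^*(\tau)$ is finite. By (ii), Uhlig's method cuts the gaps of $\mathcal{T}$ in order of nonincreasing $u$. Thus $u_j\le1+\tau$ first holds at $j=4+N^*(\tau)$, however ties are broken.

\begin{lemma}\label{lem:forest}
Every gap that contains a maximizer with $\mu>0$ is live, and every infinite branch of $\mathcal{T}$ shrinks to such a maximizer. For each $\delta>0$, all but finitely many gaps of $\mathcal{T}$ are contained in the $\delta$-neighborhood of such a maximizer.
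\end{lemma}
\begin{proof}
If $\theta_\star\in[a,b]$, then $u\ge s(\theta_\star)\ge1$. If $u=1$, then $h(\theta)\le\cos(\theta-\theta_\star)$ on $[a,b]$, so $\mu=0$.

Now let $[a_k,b_k]$ be an infinite branch, with intersection $[a,b]$. Its values of $u$ tend to one, because $N^*$ is finite. If $a=b$, it follows that $h(a)=1$, and Lemma~\ref{lem:h}(i) rules out $\mu=0$. If $a<b$, then by continuity the sinusoid of $[a,b]$ is $\cos(\theta-m)$, where $m=\lim m_k$. As $m_k\in\{a_{k+1},b_{k+1}\}$, we have $m\in\{a,b\}$, say $m=b$, and then $a_k=a$ for large $k$. So $b$ is a maximizer, with $\mu=0$ by the first paragraph. For large $k$, $h$ therefore agrees with $\cos(\theta-b)$ at both $a_k$ and $b_k$, which contradicts $[a_k,b_k]$ being live.

Finally, the gaps not contained in one of the stated neighborhoods form a subforest with no infinite branch. It is finite by K\"onig's lemma.
\end{proof}

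\begin{lemma}\label{lem:expand}
Let $0$ be a maximizer and $\nu\coloneqq1-\mu$. For $[a,b]\subset[-w,w]$ and $w\to0$,
\begin{equation}\label{eq:expand}
m=\mu\sigma+\bigO(w^2),\qquad
\partial_am,\ \partial_bm=\tfrac12\mu+\bigO(w),\qquad
u=1+\tfrac12\mu(\eta^2-\nu\sigma^2)+\bigO(w^3).
\end{equation}
\end{lemma}
\begin{proof}
We have $s(\theta)=P\cos(\theta-\sigma)+R\sin(\theta-\sigma)$, so $m=\sigma+\arctan(R/P)$ and $u^2=P^2+R^2$, where
\begin{equation}\label{eq:PR}
P=\frac{h(a)+h(b)}{2\cos\eta},\qquad
R=\frac{\eta}{\sin\eta}\int_0^1h'(a+t(b-a))\,dt.
\end{equation}
From $h''=-\nu+\bigO(w)$ we get $P=1+\frac12\mu\eta^2-\frac12\nu\sigma^2+\bigO(w^3)$ and $R=-\nu\sigma+\bigO(w^2)$. The partial derivatives of $P$ are $\bigO(w)$, and those of $R$ are $-\frac12\nu+\bigO(w)$. Substitution gives \eqref{eq:expand}.
\end{proof}

Suppose that $\mu>0$, and apply \eqref{eq:expand} to a gap $[a,b]$ of the current polygon that contains $0$. Then $u_j-1\ge\frac12\mu^2\eta^2+\bigO(\eta^3)$, while $1-l_j\le1-h(a)\le2\nu\eta^2+\bigO(\eta^3)$. Consequently, as $j\to\infty$,
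\begin{equation}\label{eq:eps}
u_j-1\le\eps_j=\bigO(u_j-1),\qquad\text{and}\qquad \eps_j\sim u_j-1\ \text{ if }\mu=1.
\end{equation}
So it will suffice to estimate $N^*(\tau)$.

\section{A model of Uhlig's cuts}\label{sec:model}
Fix $\mu\in(0,1)$ and drop the error terms from \eqref{eq:expand}. In the resulting \emph{model}, a gap is live if $\eta^2>\nu\sigma^2$, and it is then cut at $\mu\sigma$. Both rules are invariant under scaling.

\subsection{The shape of a gap}
Call $x\coloneqq\sigma/\eta$ the \emph{shape} of a gap. The gap contains $0$ if and only if $x\in\I$, and it is live in the model if and only if $x\in\J$, where
\[
\I\coloneqq[-1,1],\qquad \J\coloneqq(-\nu^{-1/2},\nu^{-1/2}).
\]
Label the left and right children by $\omega=-1$ and $\omega=+1$. Child $\omega$ has half-width $\frac12(1+\omega\nu x)\eta$ and shape $T_\omega(x)$, where
\[
T_\omega(x)\coloneqq\frac{(2-\nu)x+\omega}{1+\omega\nu x},\qquad
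\psi_\omega(x)\coloneqq T_\omega^{-1}(x)=\frac{x-\omega}{2-\nu-\omega\nu x}.
\]
The maps $\psi_+$ and $\psi_-$ are increasing and take $\I$ onto $[-1,0]$ and $[0,1]$, respectively. Following the child that contains $0$ defines a map $T$ of $\I$, equal to $T_+$ on $[-1,0)$ and to $T_-$ on $[0,1]$. One step of $T$ multiplies the half-width by $\e^{-\phi(x)}$, where
\[
\phi(x)\coloneqq\log\frac{2}{1-\nu|x|}\ge\log2.
\]
For a word $\word=\omega_1\cdots\omega_d$, let $\psi_\word\coloneqq\psi_{\omega_1}\circ\cdots\circ\psi_{\omega_d}$. We also use the coordinate
\[
y\coloneqq\log\frac{1+\nu x}{1-\nu x},
\]
in which $\I=[-\ell_0,\ell_0]$ and $\J=(-\ell_1,\ell_1)$, with
\[
\ell_0\coloneqq\log(2/\mu-1),\qquad \ell_1\coloneqq2\artanh\sqrt{\nu}.
\]
A bar denotes the average over $\I$ with respect to $dy$.

\begin{lemma}\label{lem:invariant}
We have $\psi_\pm(\J)\subset\J$, and for every measurable $Z\subset\J$,
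\begin{equation}\label{eq:invariant}
\int_{\psi_+(Z)}dy+\int_{\psi_-(Z)}dy=\int_Zdy.
\end{equation}
On $\J'\coloneqq[-\nu^{-3/4},\nu^{-3/4}]$, the functions $\psi_\word$ and $\log\psi_\word'$ are Lipschitz, uniformly in $\word$. The map $T$ preserves $dy$ and is ergodic.
\end{lemma}
\begin{proof}
The inclusion follows from $\psi_+(\pm\nu^{-1/2})=\pm\nu^{-1/2}/(2\pm\sqrt\nu)$ and symmetry. In the coordinate $y$, the map $\psi_\omega$ becomes
\[
y\mapsto\omega\log\big(\tfrac12\mu(1+\e^{\omega y})\big).
\]
The two derivatives $\e^{\omega y}/(1+\e^{\omega y})$ are positive and sum to one, which proves \eqref{eq:invariant}. It also follows that both maps send $\J'$ into itself and are uniform contractions there in the coordinate $y$. The Lipschitz bounds then follow from the chain rule by summing a geometric series. Finally, $T$ is expanding with two onto branches and bounded distortion, and so it is ergodic \cite{Ren57}.
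\end{proof}

Since $\phi=\log(1+\e^{|y|})$, we have
\begin{equation}\label{eq:D}
\bar\phi=\frac{D}{\ell_0},\qquad
D\coloneqq\int_0^{\ell_0}\log(1+\e^y)\,dy=-\Li_2(1-2/\mu)-\frac{\pi^2}{12}.
\end{equation}

\subsection{Counting the side cuts}
The map $T$ discards the child that does not contain $0$. This \emph{side child} may be live, and it may have arbitrarily many live descendants. We define the \emph{block} of a gap containing $0$ to consist of that gap and all live gaps in the subtree of its side child.

Let $\B\coloneqq\J\setminus\I$. For $x\in\J$, let $F(x)$ be the number of words $\omega_1\cdots\omega_d$, including the empty word, such that $T_{\omega_i}\circ\cdots\circ T_{\omega_1}(x)\in\B$ for $1\le i\le d$. For $x\in\I$, this is the size of the block.

\begin{keyremark}
Identity \eqref{eq:invariant} holds on all of $\J$, although the images $\psi_+(\J)$ and $\psi_-(\J)$ overlap. So the invariant measure of $T$ extends to one for the branching process that keeps both children. This lets us find the mean of $F$ without computing $F$.
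\end{keyremark}

\begin{lemma}\label{lem:F}
On $\I$, $F(x)=\bigO(\log(2/|x|))$ and $\bar F=\ell_1/\ell_0$.
\end{lemma}
\begin{proof}
The maps $T_\pm$ are bounded on $\J$. Hence there is a $\gamma>0$ such that every child $[a',b']\subset(0,\infty)$ of a live gap has $\log(b'/a')\ge\gamma$. Making $k\ge1$ cuts in a live gap $[a,b]\subset(0,\infty)$ partitions it into $k+1$ such children, so its subtree has at most $\gamma^{-1}\log(b/a)$ live gaps. A gap of shape $x>1$ has $b/a=(x+1)/(x-1)$, and the side child of a gap of shape $x\in(0,1]$ has $b/a=(1+x)/(\mu x)$. By symmetry, $F$ is integrable on $\B$ and obeys the stated bound on $\I$.

By definition, $F=1+\sum_\omega(\mathbf{1}_\B F)\circ T_\omega$ on $\J$. Integrating and using \eqref{eq:invariant},
\[
\int_\J F\,dy=2\ell_1+\int_\B F\,dy.
\]
Subtracting the last integral gives $\int_\I F\,dy=2\ell_1$.
\end{proof}

By \eqref{eq:D} and Lemma~\ref{lem:F}, the constant \eqref{eq:C} is
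\begin{equation}\label{eq:Cmean}
C(\mu)=\frac{\ell_1}{2D}=\frac{\bar F}{2\bar\phi}.
\end{equation}

\section{Analysis of Uhlig's method}\label{sec:analysis}
Since $T$ is expanding, it amplifies the error terms in \eqref{eq:expand}, and the method and the model need not stay close when started from the same gap. We show that each run instead follows the model from a slightly different gap, and that this correspondence preserves null sets.

\subsection{Reduction to the model}
Let $0$ be a maximizer with $\mu>0$. If it is never sampled, the gaps of $\mathcal{T}$ containing it form a single infinite branch, which we call its \emph{spine}. A prime on an endpoint or a shape denotes differentiation with respect to $\alpha$.

\begin{lemma}\label{lem:monotone}
For each $k$, there is a set $E_k$ of starting angles, finite modulo $2\pi$, outside of which the $k$th gap containing $0$ has nonzero endpoints that are analytic in $\alpha$ with positive derivatives. In particular, the maximizer is sampled for only countably many $\alpha$.
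\end{lemma}
\begin{proof}
Call an angle bad if it is $0$ or if $h$ is not analytic there. We use induction, requiring also that neither endpoint be bad. The case $k=0$ is clear. On each component of the complement of $E_k$, the cut angle $m$ is analytic with $m'>0$, by Lemma~\ref{lem:gap}(iii). So it is bad for finitely many $\alpha$, which we add to $E_k$ to form $E_{k+1}$. The sign of $m$ is constant on each remaining component.
\end{proof}

We write $S_kf\coloneqq\sum_{i<k}f\circ T^i$.

\begin{lemma}\label{lem:shadow}
If $\mu\in(0,1)$, there is a $\delta>0$ with the following property. Let $U$ be a compact interval, and let $a_0<0<b_0$ be $C^1$ functions of $\alpha\in U$ with positive derivatives and $b_0-a_0\le\delta$. Let $x_k$ and $\eta_k$ be the shapes and half-widths of the spine $[a_k,b_k]$ that Uhlig's cuts generate from $[a_0,b_0]$. Then there is a bi-Lipschitz map $X$ from $U$ into $\I$ such that, for all but countably many $\alpha$,
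\begin{equation}\label{eq:shadow}
x_k=T^kX+\bigO(\eta_k),\qquad \log\eta_k=-S_k\phi(X)+\bigO(1).
\end{equation}
\end{lemma}
\begin{proof}
Let $m_k$ be the $k$th cut angle and $\omega_k=-\sgn m_k$ the label of the next spine gap, with either label allowed if $m_k=0$. On the spine we may take $w=2\eta_k$ in \eqref{eq:expand}, which gives
\begin{equation}\label{eq:width}
\eta_{k+1}/\eta_k=\e^{-\phi(x_k)}+\bigO(\eta_k).
\end{equation}
Choose $\delta$ so that this ratio, $\partial_am$, and $\partial_bm$ all lie in $[\mu/4,2/3]$. Choose $B\ge4/\mu$ with $b_0'/a_0'\in[1/B,B]$ on $U$. If $b_k'/a_k'\in[1/B,B]$, then $m_k'/a_k'$ and $m_k'/b_k'$ lie in $[\mu/4,\frac23(1+B)]\subset[1/B,B]$. By induction, $U$ splits into finitely many intervals on which $\omega_0,\ldots,\omega_{k-1}$ are constant, $a_k'$ and $b_k'$ are positive, and $b_k'/a_k'\in[1/B,B]$. Define
\[
X_k\coloneqq\psi_{\omega_0\cdots\omega_{k-1}}(x_k).
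\]

We first check that $X_k$ is continuous. At a common endpoint of two of the intervals, $m_i=0$ for some $i<k$, and the one-sided limits of gap $i+1$ are $[a_i,0]$ and $[0,b_i]$. In the first case, $\omega_i=-1$, all later labels are $+1$, and all later shapes are $-1$. Now $\psi_+(-1)=-1$ and $\psi_-(-1)=0$, so the limit of $X_k$ is $\psi_{\omega_0\cdots\omega_{i-1}}(0)$. By symmetry, the second case gives the same value.

Next we compare $X_{k+1}'$ with $X_k'$. The number $\tilde x_k\coloneqq\psi_{\omega_k}(x_{k+1})$ is the shape of the interval whose model child is $[a_{k+1},b_{k+1}]$. If $\omega_k=-1$, say, this interval is $[a_k,\tilde b_k]$ with $\tilde b_k=2m_k/\mu-a_k$. By \eqref{eq:expand} and the bounds on $b_k'/a_k'$,
\[
\tilde b_k=b_k+\bigO(\eta_k^2),\qquad \tilde b_k'=b_k'(1+\bigO(\eta_k)).
\]
The derivative of a shape is $x'=2(a'b-ab')/(b-a)^2$, and $a'b-ab'\ge(b-a)\min\{a',b'\}$ when $a\le0\le b$. Therefore $\tilde x_k=x_k+\bigO(\eta_k)$ and $\tilde x_k'=x_k'(1+\bigO(\eta_k))$. Since $X_{k+1}=\psi_{\omega_0\cdots\omega_{k-1}}(\tilde x_k)$, Lemma~\ref{lem:invariant} gives
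\[
X_{k+1}'/X_k'=1+\bigO(\eta_k)=1+\bigO((2/3)^k),
\]
uniformly on $U$. Each $X_k'$ is bounded above and away from zero, so these bounds are uniform in $k$. As the $X_k$ are continuous and piecewise $C^1$, they are uniformly bi-Lipschitz.

Finally, for fixed $k$, the terms $i$ and $i+1$ of the sequence $\psi_{\omega_k\cdots\omega_{i-1}}(x_i)$, $i\ge k$, differ by $\bigO(\eta_i)$. So the sequence has a limit $\xi_k=x_k+\bigO(\eta_k)$, and $\xi_k=\psi_{\omega_k}(\xi_{k+1})$. The map $X\coloneqq\xi_0=\lim X_k$ is bi-Lipschitz. Unless $X$ is one of the countably many points $\psi_\word(0)$, no $\xi_k$ vanishes, so $\omega_k=-\sgn\xi_k$ and $\xi_k=T^kX$. This proves the first estimate in \eqref{eq:shadow}. Summing the logarithms of \eqref{eq:width} gives the second.
\end{proof}

\begin{lemma}\label{lem:count}
In the setting of Lemma~\ref{lem:shadow}, let $K$ be the least integer with $2S_K\phi(X)\ge\log(1/\tau)$. For almost every $\alpha\in U$, as $\tau\to0$, the subtree of $[a_0,b_0]$ contains
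\[
S_KF(X)+\bigO(K^{1/3})
\]
gaps with $u>1+\tau$. The same estimate counts the gaps with $u>1+\gamma\tau$, for any fixed $\gamma>0$.
\end{lemma}
\begin{proof}
Let $\xi_k=T^kX$. By the invariance of $dy$ and the Borel--Cantelli lemma, for almost every $X$, and hence almost every $\alpha$, all large $k$ satisfy
\begin{equation}\label{eq:BC}
|\xi_k|\ge k^{-2},\qquad
|\xi_k-\psi_\word(\pm\nu^{-1/2})|\ge\e^{-k^{1/4}}\ \text{ for all $\word$ of length at most $\log^2k$}.
\end{equation}
Fix such an $\alpha$ and a large $k$. By Lemma~\ref{lem:F}, the model block of $\xi_k$ has $\bigO(\log k)$ gaps. We show by induction on the length of $\word$ that the true block of $[a_k,b_k]$ has the same labels.

Let $\word$ label the side child, or a child of a live gap in its subtree, and suppose that the true and model ancestors all have shapes in $\J$. For a true gap with shape $x\in\J$, \eqref{eq:expand} shows that child $\omega$ has shape $T_\omega(x)+\bigO(\eta)$. As $T_\pm$ are Lipschitz on $\J$ and $\word$ has length $\bigO(\log k)$, the true and model shapes at $\word$ differ by at most $k^{\bigO(1)}\eta_k$, which is exponentially small in $k$. On the other hand, $\psi_\word$ maps the model shape to $\xi_k$. By \eqref{eq:BC} and the Lipschitz bound on $\J'$, the distance from the model shape to $\partial\J$ is thus at least a constant times $\e^{-k^{1/4}}$. So the two shapes lie on the same side of $\partial\J$. Since
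\begin{equation}\label{eq:ushape}
u-1=\tfrac12\mu\eta^2\big(1-\nu x^2+\bigO(\eta)\big)
\end{equation}
for bounded shapes, the true gap is live exactly when the model gap is. This completes the induction.

Hence block $k$ has exactly $F(\xi_k)$ gaps. Their half-widths are at least $k^{-\bigO(1)}\eta_k$, so \eqref{eq:ushape} shows that each satisfies $\e^{-2k^{1/4}}\eta_k^2\le u-1\le\eta_k^2$. By \eqref{eq:shadow} and $\phi\ge\log2$, the blocks beyond $K+\bigO(1)$ contribute nothing, and those before $K-\bigO(K^{1/4})$ are counted in full. The blocks in between have $\bigO(\log K)$ gaps each. The finitely many early blocks are finite by Lemma~\ref{lem:forest}. Replacing $\tau$ by $\gamma\tau$ moves the two cutoffs by $\bigO(1)$.
\end{proof}

\subsection{The rate of convergence}

\begin{theorem}\label{thm:main}
Suppose that $\mu<1$ at every outermost point of $W(A)$. If $\mu=0$ at all of them, then for every $\alpha$, $u_j=r(A)$ after finitely many cuts. Otherwise, let $C_A$ be the sum of $C(\mu)$ over the outermost points with $\mu>0$. Then for almost every $\alpha$:
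\begin{enumerate}[label=(\roman*),font=\normalfont]
\item $N(\tau)\sim C_A\log(1/\tau)$ as $\tau\to0$, and equivalently, $\eps_j^{1/j}\to\e^{-1/C_A}$;
\item $\limsup_{j\to\infty}\eps_{j+1}/\eps_j=1$, so the convergence is not Q-linear.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first case, $\mathcal{T}$ is finite by Lemma~\ref{lem:forest}. Otherwise, fix a maximizer with $\mu>0$. For $\alpha\notin\bigcup_kE_k$, its spine shrinks to a point. By Lemma~\ref{lem:monotone}, some spine gap then satisfies the hypotheses of Lemma~\ref{lem:shadow} on an interval $U\ni\alpha$ with rational endpoints. There are countably many choices of $U$ and of the index of that gap, so it suffices to treat almost every $\alpha$ for each choice.

By Birkhoff's ergodic theorem, $K\sim\log(1/\tau)/(2\bar\phi)$ and $S_KF(X)\sim K\bar F$ for almost every $X$, and hence for almost every $\alpha\in U$. By Lemma~\ref{lem:count} and \eqref{eq:Cmean}, the subtree of the chosen gap contributes $(C(\mu)+o(1))\log(1/\tau)$ to $N^*(\tau)$. For small $\delta$, the subtrees belonging to different maximizers are disjoint, and by Lemma~\ref{lem:forest} they contain all but finitely many gaps of $\mathcal{T}$. With \eqref{eq:eps} and the monotonicity of $\eps_j$, this proves (i).

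For (ii), ergodicity gives a subsequence along which $T^kX\to0$. Along it, the two children of spine gap $k$ have shapes tending to $\pm1$ and half-widths asymptotic to $\frac12\eta_k$. By \eqref{eq:ushape}, both have $u-1\sim\frac18\mu^2\eta_k^2$. Let $j$ be the step at which the first of them is cut. Then $u_j$ is its value of $u$, and $u_{j+1}$ is at least the value for the other child. Also $1-l_j\le1-h(m_k)=o(\eta_k^2)$. Hence $\eps_{j+1}\sim\eps_j$.
\end{proof}

\begin{corollary}
Let $n\ge2$. For almost every $A\in\mathbb{C}^{n\times n}$, $W(A)$ has a unique outermost point, this point has $\mu\in(0,1)$, and Uhlig's method with $\alpha=0$ satisfies $\eps_j^{1/j}\to\e^{-1/C(\mu)}$.
\end{corollary}
\begin{proof}
By the proof of Lemma~\ref{lem:h}, $\mu=0$ requires a common eigenvector of $A$ and $A^*$, which occurs on a null set. Now fix $A$, not necessarily normalized, and consider its shifts $A-zI$. The convex function $z\mapsto\max_{b\in W(A)}|b-z|$ is differentiable almost everywhere, and where it is, the maximizing $b$ is unique. If $\mu=1$ for $A-zI$ at the angle $\theta$, then the first two derivatives of $h(\theta)-\Re(\e^{\iu\theta}z)$ vanish there. So $z=-\e^{-\iu\theta}(h''(\theta)+\iu h'(\theta))$, which confines $z$ to finitely many analytic arcs. By Fubini's theorem, the first two claims hold for almost every matrix. The third follows from Theorem~\ref{thm:main}, Fubini's theorem, and the invariance of Lebesgue measure under $A\mapsto\e^{\iu\alpha}A$.
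\end{proof}

\subsection{Fluctuations of the cost}
Let $\mathcal{L}f(x)\coloneqq\sum_\omega\frac12(1+\omega\nu x)f(\psi_\omega(x))$ be the transfer operator of $T$ with respect to $dy$, and normalize $dy$ to be a probability measure on $\I$. We use three standard results.
\begin{enumerate}[label=(A\arabic*)]
\item Since $T$ is uniformly expanding in the coordinate $y$, with finitely many smooth onto branches, there is a $q<1$ such that $\|\mathcal{L}^kf-\bar f\|_\infty=\bigO(q^k)\operatorname{var}f$, where $\operatorname{var}$ is the total variation \cite{HofK82}.
\item If $M\in L^2$ and $\mathcal{L}M=0$, then the $M\circ T^k$ are stationary, ergodic, reversed martingale differences, and $k^{-1/2}S_kM$ is asymptotically normal with mean zero and variance $\|M\|_2^2$ \cite{Gor69}.
\item This limit law is unchanged if $dy$ is replaced by any absolutely continuous probability measure \cite{Eag76,Zwe07}.
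\end{enumerate}

\begin{theorem}\label{thm:clt}
Suppose that $W(A)$ has a unique outermost point, with $\mu\in(0,1)$, and let $\alpha$ be uniformly distributed. As $\tau\to0$,
\[
\frac{N(\tau)-C(\mu)\log(1/\tau)}{\sqrt{\log(1/\tau)}}
\]
converges in distribution to a centered normal law, whose variance is positive and depends only on $\mu$.
\end{theorem}
\begin{proof}
Let $\Lambda\coloneqq\log(1/\tau)$ and $G\coloneqq F-2C(\mu)\phi$, so $\bar G=0$. Enumerate the countably many choices in the proof of Theorem~\ref{thm:main}, and assign to each $\alpha$ the first that applies. Then $X$ is a random variable with an absolutely continuous law. Since $2S_K\phi(X)=\Lambda+\bigO(1)$, Lemma~\ref{lem:count} and \eqref{eq:eps} give, almost surely,
\[
N(\tau)-C(\mu)\Lambda=S_KG(X)+\bigO(\Lambda^{1/3}).
\]

For $x\in\I$, a nonempty word $\word$ is counted by $F(x)$ exactly when $\omega_1x>0$ and $x\in\psi_\word(\J)$, and these conditions define an interval. So the words of length at most $d$ contribute to $F$ a function of variation $\bigO(2^d)$. The rest of $F$ vanishes unless $F>d$, so by Lemma~\ref{lem:F} its $L^2$ norm is exponentially small in $d$. Taking $d$ to be a small multiple of $k$ and using (A1) and $\|\mathcal{L}\|_{L^2}\le1$, we see that $\|\mathcal{L}^kG\|_2$ decays exponentially. Following \cite{Gor69}, put
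\[
g\coloneqq\sum_{k\ge1}\mathcal{L}^kG,\qquad M\coloneqq G+g-g\circ T,
\]
so that $g,M\in L^2$ and $\mathcal{L}M=0$. Let $K_0\coloneqq\lfloor\Lambda/(2\bar\phi)\rfloor$. Almost surely, $K\sim K_0$ and $g(T^kX)=o(\sqrt k)$. By Doob's inequality, the maximum of $|S_kM-S_{K_0}M|$ over $|k-K_0|\le\gamma\Lambda$ has $L^2$ norm $\bigO(\sqrt{\gamma\Lambda})$. Thus $(S_KG-S_{K_0}M)/\sqrt\Lambda\to0$ in probability under $dy$, and so also under the law of $X$. Now (A2) and (A3) give the normal limit, with variance $\|M\|_2^2/(2\bar\phi)$.

Suppose that $M=0$. Since $F$ is integer valued, $f\coloneqq\e^{2\pi\iu g}$ satisfies $f=\e^{\iu\beta\phi}f\circ T$ almost everywhere, where $\beta\coloneqq4\pi C(\mu)>0$. For $|t|\le\nu$, let $f_t(x)\coloneqq f(x)(1-tx)^{\iu\beta}$. Using $\e^{\phi(\psi_\omega(x))}=(2-\nu-\omega\nu x)/\mu$, we find that $f_t\circ\psi_\omega$ is a unimodular constant times $f_{t^\omega}$, where
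\[
t^\omega\coloneqq\frac{t+\omega\nu}{2-\nu+\omega t},\qquad t^+\in[0,\nu],\quad t^-\in[-\nu,0].
\]
So each $f\circ\psi_\word$ is a unimodular multiple of some $f_t$. Let the intervals $\psi_\word(\I)$ shrink to a Lebesgue point of $f$. By the distortion bound in Lemma~\ref{lem:invariant}, $f\circ\psi_\word$ tends to a constant in $L^1$, so by compactness some $f_t$ is constant. Then $f_{t^+}$ and $f_{t^-}$ are constant too, which forces $t^+=t=t^-$ and hence $t=0$. But $t=0$ gives $t^+=\nu/(2-\nu)\ne0$, a contradiction.
\end{proof}

\subsection{When the maximizer is sampled}
The setting of \cite[Assumption~4.4]{Mit23} corresponds to the fixed points $x=\pm1$ of $T$. It is exceptional by Lemma~\ref{lem:monotone}, but it does arise, for example when $\alpha=0$ and an outermost point is real.

\begin{theorem}\label{thm:sampled}
For all but countably many $\mu\in(0,1)$, a sampled maximizer contributes
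\[
\frac{F(1)}{\log(2/\mu)}\log(1/\tau)+\bigO(1)
\]
to $N^*(\tau)$. The integer $F(1)$ equals one if and only if $\mu\le2\sqrt2-2\approx0.828$.
\end{theorem}
\begin{proof}
Once $0$ is sampled, there are two branches of gaps with endpoint $0$. They have shapes $\pm1$, and $\log\eta_k=-k\log(2/\mu)+\bigO(1)$ on each by \eqref{eq:width}. The shapes of model descendants of $x=\pm1$ are rational functions of $\nu$, so for all but countably many $\nu$, none equals $\pm\nu^{-1/2}$. The model block is finite. By \eqref{eq:expand} and \eqref{eq:ushape}, every late true block therefore has $F(1)$ gaps, each with $u-1$ between two positive multiples of $\eta_k^2$. This gives the count. Finally, $F(1)=1$ if and only if $T_+(1)=(3-\nu)/(1+\nu)\ge\nu^{-1/2}$. This is equivalent to $(1-\sqrt\nu)(\nu+2\sqrt\nu-1)\ge0$, that is, to $\sqrt\nu\ge\sqrt2-1$.
\end{proof}

This locates exactly the doubling of cost that was observed near $\mu\approx0.84$ in \cite[section~5.3]{Mit23}.

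\subsection{Outermost points with $\mu=1$}
When $\mu=1$, the cuts tend to bisections and the convergence is sublinear.

\begin{theorem}
Suppose that some outermost point has $\mu=1$, and let $p$ be the largest integer that occurs in Lemma~\ref{lem:h}(ii). For almost every $\alpha$, there is a positive continuous function $\Phi$ of period one such that
\[
N(\tau)\sim\Phi(\log_4\tau)\,\tau^{-(p-1)/(2p)}.
\]
\end{theorem}
\begin{proof}
Consider a maximizer $0$ that is never sampled and has $1-h(\theta)\sim\kappa\theta^{2p}$ for some $p\ge2$. A live gap has $h(a),h(b)>\cos2\eta$, so near $0$ it lies within $\bigO(\eta^{1/p})$ of $0$. On any gap with this last property, $h'=\bigO(\eta^{3/2})$, and \eqref{eq:PR} gives
\begin{equation}\label{eq:flat}
m=\sigma+\bigO(\eta^{3/2}),\qquad u=h(\theta)+\tfrac12\eta^2+\bigO(\eta^{5/2})\quad\text{for all }\theta\in[a,b].
\end{equation}
So the children of a live gap have half-widths $\frac12\eta(1+\bigO(\eta^{1/2}))$, and \eqref{eq:flat} applies to them too. Multiplying over generations, every descendant at depth $k$ of spine gap $k_0$ has half-width $2^{k_0-k}\eta_{k_0}(1+\bigO(\eta_{k_0}^{1/2}))$. In particular, $2^k\eta_k$ has a positive limit $\eta_\star$. By Lemma~\ref{lem:forest}, for each $k_0$, all sufficiently deep gaps near $0$ descend from spine gap $k_0$. Hence the gaps at depth $k$ near $0$ have half-widths uniformly asymptotic to $t_k\coloneqq2^{-k}\eta_\star$.

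Fix a small $\gamma>0$. For large $k$, the union of the gaps at depth $k$ near $0$ with $u>1+\tau$ lies between the two sets
\[
\{\theta\text{ near }0:1-h(\theta)<(\tfrac12\mp\gamma)t_k^2-\tau\}.
\]
The upper inclusion is immediate from \eqref{eq:flat}. For the lower one, fix a large $k_0$. If $k$ is large, any $\theta$ in the smaller set lies in spine gap $k_0$, and \eqref{eq:flat} shows successively that at each depth from $k_0$ to $k$, a gap containing $\theta$ has $u>1+\tau$. Dividing the lengths of the two sets by $2t_k$ and summing over $k$, the contribution of this maximizer to $N^*(\tau)$ lies between $(1+o(1))\Sigma_{\mp\gamma}(\tau)$, where
\[
\Sigma_\gamma(\tau)\coloneqq\sum_{k\in\mathbb{Z}}\frac1{t_k}\left(\frac{(\frac12+\gamma)t_k^2-\tau}{\kappa}\right)_+^{1/(2p)}.
\]
Here the terms are $\bigO(t_k^{-1+1/p})$, so those below any fixed index add only $\bigO(1)$. Shifting $k$ gives $\Sigma_\gamma(\tau/4)=2^{1-1/p}\Sigma_\gamma(\tau)$. Thus $\tau^{(p-1)/(2p)}\Sigma_\gamma(\tau)$ is periodic in $\log_4\tau$, positive, and jointly continuous in $(\gamma,\tau)$. Letting $\gamma\to0$, the contribution is asymptotic to $\Sigma_0(\tau)$.

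Maximizers with smaller $p$ contribute terms of lower order, and for almost every $\alpha$ those with $\mu<1$ contribute $\bigO(\log(1/\tau))$, as in Theorem~\ref{thm:main}. The second part of \eqref{eq:eps} transfers the result from $N^*$ to $N$.
\end{proof}

\section{Comparison with optimal cuts}\label{sec:optimal}
Let $N_{\min}(\tau)$ be the least number of supporting lines, chosen with full knowledge of $W(A)$, whose error estimate is at most $\tau$. A benchmark of this kind was used for Lipschitz optimization in \cite{HanJL91}. The ratio $\e^{-\ell_1}$ that appears below is the convergence rate of the angles in Mitchell's optimal cuts \cite[Theorem~5.4]{Mit23}.

\begin{theorem}
Suppose that $\mu<1$ at every outermost point and $\mu>0$ at one or more. Then $N_{\min}(\tau)\sim\log(1/\tau)\sum1/\ell_1(\mu)$, summed over the outermost points with $\mu>0$. For almost every $\alpha$,
\[
1<\lim_{\tau\to0}\frac{N(\tau)}{N_{\min}(\tau)}<\frac1{\log2}\approx1.443.
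\]
For a unique outermost point, the two bounds are approached as $\mu\to0$ and $\mu\to1$, respectively.
\end{theorem}
\begin{proof}
Take any polygon with error estimate at most $\tau$ and a maximizer with $\mu>0$. Add the lines at angles $\pm\delta$ and $\pm\sqrt{\tau/\delta}$, which can only shrink the polygon. For a gap $[a,b]\subset[\sqrt{\tau/\delta},\delta]$ we have $u-1\le\tau\le\delta\sigma^2$, so \eqref{eq:expand} gives $\eta/\sigma\le\sqrt\nu+\bigO(\delta)$. Therefore $\log(b/a)\le\ell_1+\bigO(\delta)$. Counting the gaps on both sides, and letting $\tau\to0$ and then $\delta\to0$, gives the lower bound on $N_{\min}$.

Conversely, fix $\ell<\ell_1$ and a small $\delta$. Sample $0$ and the angles $\pm\delta\e^{-k\ell}$ until they fall below $\sqrt\tau$ in modulus. By \eqref{eq:expand}, all gaps between these have $u\le1+\tau$. At a maximizer with $\mu=0$, sample $\pm\delta$. On the remaining angles, $h$ is bounded away from one, so a fixed fine grid has no live gaps. As a maximizer has been sampled, the lower estimate of $r(A)$ is exact. Letting $\ell\to\ell_1$ gives the upper bound.

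By Theorem~\ref{thm:main}, it remains to bound $\ell_1C(\mu)=\ell_1^2/(2D)$. Since $\e^{\ell_0}=\cosh\ell_1$, the substitution $\e^y=\cosh t$ in \eqref{eq:D} gives
\[
\frac{\ell_1^2}{2D}=\frac{\int_0^{\ell_1}f_1(t)\tanh t\,dt}{\int_0^{\ell_1}f_2(t)\tanh t\,dt},
\qquad f_1(t)\coloneqq t\coth t,\quad f_2(t)\coloneqq\log(1+\cosh t).
\]
We have $f_1(0)=1$, $f_2(0)=\log2$, and
\[
\frac{f_1'(t)}{f_2'(t)}=1+\frac{\sinh t-t}{\frac12\sinh2t-\sinh t}\in\left(1,\tfrac43\right)
\]
for $t>0$, by comparing Taylor coefficients. As $\frac43<1/\log2$, it follows that $f_2<f_1<f_2/\log2$. Finally, $f_1/f_2$ tends to $1/\log2$ as $t\to0$ and to one as $t\to\infty$.
\end{proof}

\section{Numerical values}\label{sec:numbers}
Table~\ref{tbl:values} evaluates the formulas for a unique outermost point.

\begin{table}[ht]
\centering
\caption{The cost constant, the mean error reduction per cut for Uhlig's method and for the best possible cuts, and the limit of $N/N_{\min}$.}
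\label{tbl:values}
\begin{tabular}{lcccc}
\toprule
$\mu$ & $C(\mu)$ & $\e^{-1/C(\mu)}$ & $\e^{-\ell_1}$ & $\ell_1C(\mu)$\\
\midrule
0.1 & 0.356 & 0.060 & 0.026 & 1.295\\
0.5 & 0.789 & 0.282 & 0.172 & 1.391\\
0.9 & 2.190 & 0.633 & 0.519 & 1.434\\
0.99 & 7.185 & 0.870 & 0.818 & 1.442\\
\bottomrule
\end{tabular}
\end{table}

We ran no new experiments, but the two regimes appear to be visible in the counts reported for Uhlig's code at $\tau=10^{-14}$ in \cite[Table~5]{Mit23}. The real matrices \texttt{grcar} and \texttt{dramadah} have nearly the same curvature, $\mu=0.654$ and $0.659$, yet they took 34 and 16 eigenvalue computations. The outermost points of the first are not real, while the second is nonnegative and so has a real one. If mirror-image cuts are counted once, the leading terms of Theorems~\ref{thm:main} and~\ref{thm:sampled} are $33.7$ and $14.5$. This is only a consistency check, and lower-order terms can be substantial: the matrix \texttt{random}, with $\mu=0.843$, took 72 computations, while $C(\mu)\log(1/\tau)\approx55$.

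\section{Conclusion}\label{sec:conclusion}
Together with Mitchell's result for disk matrices, our theorems give the asymptotic cost of Uhlig's method for every matrix and almost every starting angle. In the generic case, the rate depends on the curvature alone through \eqref{eq:C}, although the individual cuts are chaotic. Two cases remain open. Real matrices form a null set, so our results do not show that the fixed start $\alpha=0$ is typical for almost every real matrix whose outermost points are not real. We have also not treated the variant that adds the opposite supporting line at every step.

\begin{thebibliography}{ProWZ00}
\bibitem[DegIK07]{DegIK07} M.~Degli Esposti, S.~Isola, and A.~Knauf. Generalized Farey trees, transfer operators and phase transitions. \emph{Comm. Math. Phys.}, 275:297--329, 2007.
\bibitem[Eag76]{Eag76} G.~K. Eagleson. Some simple conditions for limit theorems to be mixing. \emph{Theory Probab. Appl.}, 21:637--642, 1976.
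\bibitem[GiaI05]{GiaI05} M.~Giampieri and S.~Isola. A one-parameter family of analytic Markov maps with an intermittency transition. \emph{Discrete Contin. Dyn. Syst.}, 12:115--136, 2005.
\bibitem[Gor69]{Gor69} M.~I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.}, 10:1174--1176, 1969.
\bibitem[HanJL91]{HanJL91} P.~Hansen, B.~Jaumard, and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. \emph{Math. Oper. Res.}, 16:334--350, 1991.
\bibitem[HofK82]{HofK82} F.~Hofbauer and G.~Keller. Ergodic properties of invariant measures for piecewise monotonic transformations. \emph{Math. Z.}, 180:119--140, 1982.
\bibitem[Joh78]{Joh78} C.~R. Johnson. Numerical determination of the field of values of a general complex matrix. \emph{SIAM J. Numer. Anal.}, 15:595--602, 1978.
\bibitem[KanM18]{KanM18} F.~Kangal and E.~Mengi. Nonsmooth rate-of-convergence analyses of algorithms for eigenvalue optimization. arXiv:1805.04393, 2018.
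\bibitem[Kat82]{Kat82} T.~Kato. \emph{A Short Introduction to Perturbation Theory for Linear Operators}. Springer, 1982.
\bibitem[MenO05]{MenO05} E.~Mengi and M.~L. Overton. Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. \emph{IMA J. Numer. Anal.}, 25:648--669, 2005.
\bibitem[Mit23]{Mit23} T.~Mitchell. Convergence rate analysis and improved iterations for numerical radius computation. \emph{SIAM J. Sci. Comput.}, 45:A753--A780, 2023. Numbering follows arXiv:2002.00080, revision of June 2022.
\bibitem[MitO22]{MitO22} T.~Mitchell and M.~L. Overton. On properties of univariate max functions at local maximizers. \emph{Optim. Lett.}, 16:2527--2541, 2022.
\bibitem[MitO23]{MitO23} T.~Mitchell and M.~L. Overton. An experimental comparison of methods for computing the numerical radius. arXiv:2310.04646, 2023.
\bibitem[ProWZ00]{ProWZ00} L.~Pronzato, H.~P. Wynn, and A.~A. Zhigljavsky. \emph{Dynamical Search}. Chapman \& Hall/CRC, 2000.
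\bibitem[R\'en57]{Ren57} A.~R\'enyi. Representations for real numbers and their ergodic properties. \emph{Acta Math. Acad. Sci. Hungar.}, 8:477--493, 1957.
\bibitem[Uhl09]{Uhl09} F.~Uhlig. Geometric computation of the numerical radius of a matrix. \emph{Numer. Algorithms}, 52:335--353, 2009.
\bibitem[Zwe07]{Zwe07} R.~Zweim\"uller. Mixing limit theorems for ergodic transformations. \emph{J. Theoret. Probab.}, 20:1059--1071, 2007.
\end{thebibliography}
\end{document}
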